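# Weighted Gradient Boosting at the Resolution of the Pooled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In SimFL, the federated boosting framework of Li, Wen and He, a party sees the gradients of the other parties only as sums attached to its own instances. With $n$ local instances in $d$ dimensions, these sums blur the data at scale $n^{-1/d}$. This suggests that accuracy must fall when $N$ instances are divided among more parties. In this paper, we ask how much the sums of all parties retain together. We consider exact nearest-neighbor similarity and densities bounded above and below on the torus. We prove that the sums resolve every Lipschitz function to scale $N^{-1/d}$. This is optimal, has no logarithmic loss, and holds for arbitrary party sizes of at least $d+2$. The original training rule can nevertheless diverge exponentially, and we give a small modification that converges for the squared loss. For many identically distributed parties, an early-stopped version attains the minimax test error $N^{-2/(d+2)}$ of pooled training, even when each party holds only $d+2$ instances.

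## 1 Introduction

Horizontal federated learning lets several parties train one model on records that they cannot pool. SimFL (Li, Wen, and He 2020) does this for Gradient Boosting Decision Trees (GBDTs). Each instance is matched with a similar instance in every other party. A party builds a tree on its own instances, after adding to each the gradients of the instances matched with it. The method is called Weighted Gradient Boosting (WGB).

Existing analyses of WGB and related methods leave two gaps.

*Resolution:* The error bound of Li, Wen, and He concerns one tree and depends on the distance between matched instances. It worsens as parties become smaller. The same barrier appears elsewhere. Rates for tessellation forests (O'Reilly and Tran 2021), Voronoi prototype rules (Bettinger, Portier, and Saumard 2026) and boosted random histograms (Hang et al. 2021) rely on shrinking cells. Averaged nearest-neighbor rules are known to reach the pooled rate for Lipschitz targets with up to about $N^{2/(d+2)}$ parties (Qiao, Duan, and Cheng 2019; Ryu and Kim 2022).

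*Convergence:* A bound for one tree does not say whether the errors of successive trees accumulate or cancel.

We show that the blur seen by one party does not limit the federation. First, the weighted gradients of all parties have the same resolution as the pooled data. Second, WGB can diverge because a tree and the similarity matching may send an instance to different leaves. Removing this mismatch restores convergence. Third, early stopping then gives the pooled test error for every number of parties from $N^{2/(d+2)+\epsilon}$ to $N/(d+2)$. Protocols that exchange other statistics, such as a shared fine histogram, also reach this rate. The new point is that the coarse sums of SimFL suffice.

The idea that overlapping coarse cells can encode fine detail goes back to coarse coding (Hinton, McClelland, and Rumelhart 1986). Sums over Voronoi partitions are used by Qin et al. (2019) and Stone and Gosling (2025). The closest theorems that we know concern spans of half-space indicators (Petrushev 1998; Liu, Mao, and Xu 2025). There the Sobolev exponent $(d+1)/2$ also appears, and the bound of Liu, Mao, and Xu for random half-spaces loses a logarithm. Our cells are dependent, have different sizes and distributions, and are generated by the training points themselves.

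## 2 Preliminaries

**Similarity.** Party $P_m$, $1\le m\le M$, holds $n_m$ instances, and $N=\sum_m n_m$. Let $\sigma_m(x)$ be the instance of $P_m$ nearest to $x$. The sets $\sigma_m^{-1}(x_q)$ are the *cells* of $P_m$. SimFL estimates $\sigma_m$ by counting collisions of $L$ locality-sensitive hash functions. For Gaussian hashing, the collision probability decreases strictly with Euclidean distance (Datar et al. 2004), so the estimate becomes exact as $L\to\infty$. We study exact similarity. This lies outside the privacy condition $L<d$ of SimFL, and we make no privacy claim.

**Weighted Gradient Boosting.** Let $g_i,h_i$ be the first and second derivatives of the loss at instance $x_i$. For each of its instances $x_q$, party $P_m$ obtains
$$G_{mq}=\sum_{i:\sigma_m(x_i)=x_q}g_i,\qquad H_{mq}=\sum_{i:\sigma_m(x_i)=x_q}h_i .$$
A leaf with totals $G,H$ has weight $-G/(H+\lambda)$ and *score* $G^2/(H+\lambda)$, where $\lambda\ge0$. Up to a maximum depth, each node takes the split that increases the total score most, if any does. The tree is added to the model with learning rate $\eta$. Our training results use the squared loss and the initial model $0$. Then $H_{mq}$ counts the instances in a cell.

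## 3 Problem Statement

**Data model.** Let $d\ge2$. To avoid boundary effects, features lie in the flat torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. All instances are independent. Those of $P_m$ have a density $p_m$ with $1/\kappa\le p_m\le\kappa$, and $n_m\ge d+2$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $\kappa$. We write $\|\cdot\|$ for the $L^2(\mathbb T)$ norm and $\|u\|_N^2=N^{-1}\sum_i u(x_i)^2$.

**Definition 1 (Visible functions).** Let $V_m$ be the space of functions that are constant on each cell of $P_m$. The visible functions are the elements of $V=V_1+\dots+V_M$.

The name comes from the following identity. If $v=\sum_m v_m$ with $v_m\in V_m$, then
$$\sum_i g_i\,v(x_i)=\sum_{m,q}v_m(x_q)\,G_{mq}.\tag{1}$$

**Problem definition.** We want to know how well $V$ approximates a Lipschitz function, and whether boosting can make use of this approximation.

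## 4 The Routed WGB Framework

**An overview.** WGB credits the gradient of $x_i$ to the leaf of $\sigma_m(x_i)$, but updates $x_i$ by the leaf that contains $x_i$. Routed WGB uses the leaf of $\sigma_m(x_i)$ for both.

**Algorithm 1: One step of routed WGB at party $P_m$.**

1. Collect $G_{mq}$ and $H_{mq}$, and build a tree $f_t$ as in WGB.
2. Broadcast the value $f_t(x_q)$ for each local instance ID $q$.
3. Update the model by $F\leftarrow F+\eta\,f_t\circ\sigma_m$.

In *sequential training*, the parties take turns cyclically. In *averaged training*, all parties build a tree from the same gradients in each round. These trees have one instance per leaf, with $\lambda=0$ and $\eta=1/M$. We write $F_t$ for the model after $t$ averaged rounds.

## 5 Theoretical Analysis

### 5.1 The Resolution of Weighted Gradients

**Theorem 1.** *(a) For every 1-Lipschitz $f:\mathbb T\to\mathbb R$,*
$$\mathbb E\,\varepsilon_f^2\lesssim N^{-2/d},\qquad\text{where }\ \varepsilon_f^2=\min_{v\in V}\big(\|f-v\|^2+\|f-v\|_N^2\big).$$
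*(b) For any random subspace $V'$ of dimension at most $k$, some 1-Lipschitz $f$ satisfies $\mathbb E\min_{v\in V'}\|f-v\|^2\gtrsim k^{-2/d}$.*

By (b), one party cannot improve on $n_m^{-2/d}$. No space of dimension $N$ improves on the rate in (a), including the one given by the Voronoi partition of the pooled data. By (1), one fixed linear combination of the $G_{mq}$ recovers $N^{-1}\sum_i g_if(x_i)$ to within $\varepsilon_f\|g\|_N$. This holds simultaneously for all gradient vectors, and hence for every loss and every round.

The proof finds randomly placed and rotated simplices among the cells of every party. These give unbiased estimates of functions that oscillate much faster than the cell width. One group of parties forms such an estimate, and the remaining parties recursively cancel its noise. A simplex does not determine the instances that generate it, which lets us control the error at the training points too. The details are in Appendix A.

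### 5.2 Convergence Analysis

**Theorem 2.** *Consider sequential training with any maximum depth of at least one.*

*(a) There are twelve instances in $\mathbb R^3$, held by three parties and labeled by a single stump, on which the residual of WGB after $T$ trees is $\big(1+\frac{2\eta}{6+\lambda}\big)^T y$. This holds for all $\eta>0$ and $\lambda\ge0$.*

*(b) Suppose that $0<\eta\le1$ and that each party has a feature on which its instances are distinct. Then the training predictions of routed WGB converge to the least-squares projection of the labels onto $V$.*

The limit in (b) does not depend on the depth, $\eta$ or $\lambda$. Its root mean squared training error is at most $\|y-f\|_N+\varepsilon_f$. Part (b) adapts the convergence of backfitting (Buja, Hastie, and Tibshirani 1989). Part (a) resembles the divergence caused by unmatched backprojectors in tomography (Elfving and Hansen 2018). Both are proved in Appendix B.

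### 5.3 The Test Error of Routed WGB

**Theorem 3.** *Suppose that all parties have $n$ instances. Let $y_i=f(x_i)+\epsilon_i$, where $f$ is 1-Lipschitz and $|f|\le1$. The noise variables are i.i.d., independent of the features, and have mean zero and variance at most one. Put*
$$\delta_t=n^{-1/d}\,t^{-1/(d+1)}.$$
*(a) For $1\le t\le M^{1+1/d}$, averaged training satisfies*
$$\mathbb E\|F_t-f\|_N^2\lesssim \delta_t^2+\frac1{N\delta_t^d}.$$
*(b) Suppose also that all parties have the same density, and that $n\le N^{\omega}$ for a fixed $\omega<d/(d+2)$. For $t=\lfloor(n^{-1/d}N^{1/(d+2)})^{d+1}\rfloor$,*
$$\mathbb E\|F_t-f\|^2\le C(d,\kappa,\omega)\,N^{-2/(d+2)}.$$

Part (a) is the usual risk bound for a smoother of bandwidth $\delta_t$ applied to the pooled data. The bandwidth shrinks during training, although the cells stay fixed. The rate in (b) is minimax for pooled data (Stone 1982). For bounded $n$, it is reached with cells whose typical size does not tend to zero. The proof is in Appendix C.

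### 5.4 Computation and Communication Efficiency

SimFL already stores the matches of all training instances. Routing adds $n_m$ numbers per tree and receiving party, the same order as the gradient sums sent in the other direction. Prediction needs one similarity lookup per party, so the model is no longer a plain tree ensemble. Theorem 3(b) uses at most $N^{(d+1)/(d+2)}$ rounds. We have not optimized this number.

## 6 Conclusions

Each party in SimFL sees the gradients at its own resolution, but together the parties see them at the resolution of the pooled data. Routing turns this into a convergent method, and early stopping gives the pooled test error. Our analysis assumes exact similarity and a periodic domain, and its constants depend on the dimension. We have not treated finitely many hash functions or boundary effects, and we report no experiments.

## Appendix A: Proof of Theorem 1

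Put $\nu_m=n_m^{1/d}$. We drop the index $m$ when only one party is involved. Let $u_{\le R}$ and $u_{>R}$ be the parts of $u$ with Fourier frequencies $|\xi|\le R$ and $|\xi|>R$. For $|\xi|>R$, the average of $|e^{2\pi i z\cdot\xi}-1|^2$ over $|z|\le1/R$ is bounded below. Thus, on $\mathbb T$ or $\mathbb R^d$,
$$\|u_{>R}\|^2\lesssim\operatorname*{avg}_{|z|\le1/R}\|u(\cdot+z)-u\|^2.\tag{2}$$

**Lemma 1.** *For all $x,x'$, we have $\mathbb E|x-\sigma(x)|^2\lesssim\nu^{-2}$ and $\mathbb E|\sigma(x)-\sigma(x')|\lesssim|x-x'|$.*

*Proof.* The first bound follows from $\Pr(|x-\sigma(x)|>r)\le e^{-cnr^d}$. It implies the second when $u=|x-x'|\ge1/\nu$.

Suppose $u<1/\nu$, and let $r=|x-\sigma(x)|$. If $\sigma(x')\ne\sigma(x)$, then $\sigma(x')$ is a second instance whose distance from $x$ lies in $[r,r+2u]$. This annulus has mass $\lesssim u(r+u)^{d-1}$. Summing over ordered pairs of instances gives
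$$\mathbb E|\sigma(x)-\sigma(x')|\lesssim n^2\int_0^\infty u\,(r+u)^d\,e^{-c(n-2)r^d}r^{d-1}\,dr\lesssim u.\qquad\square$$

We next define a random simplex. Choose spherical caps around the $d+1$ facet normals of a regular simplex. Draw $u_j$ uniformly from cap $j$ and $t_j$ uniformly from $[1,2]$, and set
$$\Delta_0=\{x:\ u_j\cdot x\le t_j\text{ for all }j\}.$$
We take the caps small enough that always $B(0,1)\subset\Delta_0\subset B(0,3d)$. Let $\Delta=sO\Delta_0$, where $O$ is a uniform rotation and $s$ is uniform on $[s_0,1]$. All choices are independent. Averaging over rotations and dilations is a standard device in discrepancy theory (Beck and Chen 1987).

**Lemma 2.** *For a small enough $s_0=s_0(d)>0$, we have $\mathbb E|\hat 1_\Delta(\xi)|^2\gtrsim(1+|\xi|)^{-(d+1)}$ for all $\xi\in\mathbb R^d$.*

*Proof.* Fix $\Delta_0$ and let $d\mu=|\hat1_{\Delta_0}|^2d\xi$. By convexity and the two ball inclusions, the volume of $\Delta_0\triangle(\Delta_0+z)$ is $\lesssim|z|$, and it is $\gtrsim|z|$ when $|z|\le1$. By (2), $\mu(|\xi|>r)\lesssim1/r$. Hence $\int_{|\xi|\le r}|\xi|^2d\mu\lesssim r$.

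For $r\ge A$, apply Plancherel's identity with $|z|=A/r$, and split the frequencies at $s_0r$ and $r$:
$$\frac{cA}{r}\le\frac{CA^2s_0}{r}+4\mu(s_0r\le|\xi|\le r)+\frac Cr .$$
Choose $A$ large and then $s_0$ small. The shell then has $\mu$-measure $\gtrsim1/r$. For $|\xi|=r$, the vector $sO^{\top}\xi$ has density $\gtrsim r^{-d}$ on this shell. Since $\hat1_\Delta(\xi)=s^d\hat1_{\Delta_0}(sO^\top\xi)$, the claim follows for $r\ge A$.

We may assume $s_0\le1/(100dA)$. For $|\xi|\le A$ and $s\le2s_0$, we then have $|\hat1_{\Delta_0}(sO^\top\xi)|\ge\operatorname{vol}(\Delta_0)/2$. This covers the remaining frequencies. $\square$

**Lemma 3.** *After adding auxiliary randomness to a party, there are a $\sigma$-field $\mathcal G$, a $\mathcal G$-measurable family $\mathcal S$ of its cells, and numbers $\beta\asymp1$, $\ell\asymp1/\nu$, with the following properties.*

1. *$\mathbb E\sum_{C\in\mathcal S}\Phi(C)=\beta n\int_{\mathbb T}\mathbb E\,\Phi(z+\ell\Delta)\,dz$ for every bounded measurable $\Phi$.*
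2. *$\mathbb E[\sum_{i=1}^n\phi(x_i)\mid\mathcal G]\lesssim n\int\phi$ for every $\mathcal G$-measurable random function $\phi\ge0$.*

*Proof.* Take a uniformly shifted grid of $\lfloor\nu\rfloor^d$ points, and put a ball of radius $c_0/\nu$ around each. For a small constant $c_0\le1/8$, the balls are disjoint and $1/n\lesssim p(B)\le1/(2n)$. The region outside them has mass at least $1/2$. Given the shift, a ball $B$ contains exactly $d+2$ instances with probability
$$q_B=\binom n{d+2}p(B)^{d+2}(1-p(B))^{n-d-2}\ge c_1>0 .$$

Let $\ell=c_0/(10d\nu)$. For a ball with center $z$, define a *planted configuration* as follows. Draw $C=z+\ell\Delta$. Draw $a$ uniformly from $B(z,s\ell/2)$, and add the reflections of $a$ in the $d+1$ facets of $C$. All these points lie within $6\ell$ of $z$. Every point of $C$ is closer to $a$ than to anything outside the ball, and the facets of $C$ bisect $a$ and its reflections. Cells are star-shaped, so the cell of $a$ is $C$.

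The planted configuration has joint density $\lesssim\ell^{-d(d+2)}$. Indeed, given $s,O,a$, the reflections are independent. Each has a direction from $a$ that is uniform on a cap, and a distance that is uniform on an interval of length $2s\ell$ inside $[s\ell,5s\ell]$. On the other hand, $d+2$ instances conditioned to lie in $B$ have joint density $\gtrsim\ell^{-d(d+2)}$. Their law therefore dominates $c_2$ times the planted law, for a constant $c_2\le1/2$.

We now generate the data by splitting this law, as in Nummelin (1978). First draw the shift and the *membership* of each instance, which is a ball or the outside region. In each ball with exactly $d+2$ members, use a planted configuration with probability $c_1c_2/q_B$. Otherwise use the remainder law, whose density is at most twice the original. Draw all other instances from $p$ conditioned on their memberships. This gives the correct distribution.

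Let $\mathcal G$ record the shift, the planted balls, and their variables $(s,O,\Delta_0)$. Let $\mathcal S$ consist of the planted simplices. Given the shift, every ball is planted with probability $c_1c_2$. This proves property 1.

For property 2, condition on $\mathcal G$ and the memberships. An instance outside the balls has density at most $2\kappa$. An instance in a ball has density $\lesssim n$. This includes the planted instances, because $a$ and each of its reflections are still uniform on balls of radius $s\ell/2$.

It remains to bound the expected number of members of a ball $B$ given $\mathcal G$. If $B$ has at least $d+4$ members, moving one of them outside does not change which balls have $d+2$ members. Hence it does not change the conditional law of the planted data. It follows that
$$\Pr(x_i\in B,\ \#B\ge d+4\mid\mathcal G)\le2p(B).$$
Summing over $i$ gives $\mathbb E[\#B\mid\mathcal G]\le d+4$. $\square$

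We apply Lemma 3 independently to all parties. For a real trigonometric polynomial $\phi$, let
$$W_\nu(\phi)=\sum_\xi(\nu+|\xi|)^{d+1}|\hat\phi(\xi)|^2 .$$

**Lemma 4.** *There is a $\mathcal G_m$-measurable linear map $\phi\mapsto U_m\phi\in V_m$ such that $\mathbb E\,U_m\phi=\phi$ and, for all $R>0$,*
$$\mathbb E\|U_m\phi\|^2\lesssim\frac{W_{\nu_m}(\phi)}{n_m\nu_m},\qquad\mathbb E\|(U_m\phi)_{>R}\|^2\lesssim\frac{W_{\nu_m}(\phi)}{n_mR}.$$

*Proof.* By Lemmas 3 and 2, the operator $\psi\mapsto\mathbb E\sum_{C\in\mathcal S}\langle1_C,\psi\rangle1_C$ is the Fourier multiplier
$$k(\xi)=\beta n\ell^{2d}\,\mathbb E|\hat1_\Delta(\ell\xi)|^2\gtrsim\nu(\nu+|\xi|)^{-(d+1)}.$$
Set $\hat\psi=\hat\phi/k$, $a_C=\langle1_C,\psi\rangle$ and $U\phi=\sum_{C\in\mathcal S}a_C1_C$. Then $\mathbb EU\phi=\phi$, and
$$\mathbb E\sum_Ca_C^2=\sum_\xi|\hat\phi(\xi)|^2/k(\xi)\lesssim W_\nu(\phi)/\nu .$$
The simplices are disjoint and have volume $\lesssim1/n$, which gives the first bound. Disjointness also gives
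$$\|U\phi(\cdot+z)-U\phi\|^2\le2\sum_Ca_C^2\operatorname{vol}(C\triangle(C-z))\lesssim|z|\,\nu^{1-d}\sum_Ca_C^2 .$$
The second bound follows from (2). $\square$

The next lemma corrects the noise with fresh parties, in the spirit of multilevel Monte Carlo approximation (Krieg 2019).

**Lemma 5.** *There is a constant $A$ with the following property. Let $\mathcal A$ be a nonempty set of parties with $S$ instances in total, all with $\nu_m\le\nu$. Then there are $w_m\in V_m$ for $m\in\mathcal A$, linear in $\phi$ and measurable with respect to $(\mathcal G_m)_{m\in\mathcal A}$, such that*
$$\mathbb E\Big[\big\|\phi-\sum_m w_m\big\|^2+S^{-1/d}\sum_m\nu_m\|w_m\|^2\Big]\le A\,S^{-1-1/d}\,W_\nu(\phi).$$

*Proof.* We use induction on $|\mathcal A|$. Write $W=W_\nu(\phi)$, and let $\theta\le1/4$ be a constant chosen below. If $\nu^d\ge\theta S$, take all $w_m=0$ and use $\|\phi\|^2\le\nu^{-(d+1)}W$. This requires only $A\ge\theta^{-1-1/d}$, and it covers $|\mathcal A|=1$.

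Otherwise, every party has fewer than $S/4$ instances. Sort the parties by decreasing size. Cut the list into an initial part $\mathcal A_1$ and a final part $\mathcal A_2$, with totals $S_1,S_2\ge S/4$. Put $\nu'=\min_{\mathcal A_1}\nu_m$ and $R=(\theta S)^{1/d}\ge\nu'$.

For $m\in\mathcal A_1$, let $w_m=(n_m/S_1)U_m\phi$, and let $Z=\phi-\sum_{\mathcal A_1}w_m$. This is a sum of independent centered terms. By Lemma 4, for all $r>0$,
$$\mathbb E\|Z\|^2\lesssim\frac W{S\nu'},\qquad\mathbb E\|Z_{>r}\|^2\lesssim\frac W{Sr},\qquad\mathbb E\sum_{\mathcal A_1}\nu_m\|w_m\|^2\lesssim\frac WS .$$
Use the first bound for $|\xi|\le\nu'$ and the second on dyadic shells between $\nu'$ and $R$. We obtain
$$\mathbb E\,W_{\nu'}(Z_{\le R})\lesssim R^dW/S=\theta W .$$

Conditionally on $\mathcal A_1$, apply the induction hypothesis to $\mathcal A_2$, $\nu'$ and $Z_{\le R}$. The total error is $Z_{>R}+(Z_{\le R}-\sum_{\mathcal A_2}w_m)$. Thus the expectation in the lemma is at most
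$$C\,(\theta^{-1/d}+1+A\theta)\,S^{-1-1/d}W,$$
where $C$ does not depend on $\theta$ or $A$. Choose $\theta\le1/(2C)$, and then $A$ large. $\square$

**Proof of part (a).** Choose $\nu$ among the $\nu_m$ so that $\mathcal B=\{m:\nu_m\ge\nu\}$ and $\mathcal A=\{m:\nu_m\le\nu\}$ each hold at least $N/2$ instances. For $m\in\mathcal B$, put $\alpha_m=n_m/\sum_{j\in\mathcal B}n_j$. Define
$$v^0=\sum_{m\in\mathcal B}\alpha_m\,f\circ\sigma_m,\qquad b=f-\mathbb Ev^0 .$$
By independence, Lemma 1 and $d\ge2$, the variance of $v^0(x)$ is
$$\lesssim\sum_{\mathcal B}\alpha_m^2\nu_m^{-2}\lesssim N^{-2}\sum_mn_m^{2-2/d}\le N^{-2/d}.$$
The same bound holds for the second moment of $v^0-\mathbb Ev^0$ at an instance $x_i$ of party $j$. Given $x_i$, the terms with $m\ne j$ remain independent and centered. The term $m=j$, if present, is $\lesssim\alpha_j/\nu_j$ in absolute value, because $\sigma_j(x_i)=x_i$. Hence $v^0-\mathbb Ev^0$ has expected squared norm $\lesssim N^{-2/d}$ in both norms.

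The function $b$ is deterministic. By Lemma 1, $|b|\lesssim1/\nu$ and its Lipschitz constant is $\lesssim1$. Thus $\sum_\xi(\nu+|\xi|)^2|\hat b(\xi)|^2\lesssim1$. For $\nu\le R\le N^{1/d}$, it follows that $\|b_{>R}\|^2\lesssim R^{-2}$ and $W_\nu(b_{\le R})\lesssim R^{d-1}$. Lemma 5, applied to $\mathcal A$ and $b_{\le R}$, gives
$$\mathbb E\Big\|b-\sum_m w_m\Big\|^2\lesssim R^{-2},\qquad\mathbb E\sum_m\nu_m\|w_m\|^2\lesssim\frac{R^{d-1}}N.\tag{3}$$
The functions in (3) are measurable with respect to $(\mathcal G_m)_m$. By property 2 of Lemma 3 and the independence of the parties, (3) also holds for $\|\cdot\|_N$.

Let $v=v^0+\sum_m w_m$. Then $f-v=(b-\sum_m w_m)-(v^0-\mathbb Ev^0)$, so
$$\mathbb E\big(\|f-v\|^2+\|f-v\|_N^2\big)\lesssim R^{-2}.\tag{4}$$
Take $R=N^{1/d}$. $\square$

**Proof of part (b).** Take $2k$ orthonormal sines and cosines with frequencies $\lesssim k^{1/d}$. Their squared distances from $V'$ sum to at least $k$. Hence one of them has expected squared distance at least $1/2$. Divide it by its Lipschitz constant. $\square$

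## Appendix B: Proof of Theorem 2

**Proof of part (a).** For $j\in\mathbb Z_{12}$, let
$$x_j=\Big(\tfrac{(-1)^j}4,\ \cos\tfrac{\pi j}6,\ \sin\tfrac{\pi j}6\Big),\qquad y_j=(-1)^j,$$
and assign $x_j$ to party $j\bmod3$. The label is the sign of the first feature. We have $|x_j-x_{j+1}|^2=9/4-\sqrt3<1$, while all other distances are at least $1$. So the cell of $x_j$ contains exactly $x_{j-1},x_j,x_{j+1}$.

Suppose the residual is $\rho y$ with $\rho>0$. Then $g=-\rho y$, and $x_j$ has $G=\rho y_j$ and $H=3$. The four instances of a party alternate in label around the circle. Splitting on the first feature gives score $8\rho^2/(6+\lambda)$. Any other split cuts off an arc, and its score is at most $2\rho^2/(3+\lambda)$, which is smaller. After the first split, no further split increases the score.

The tree therefore takes the values $-2\rho y_j/(6+\lambda)$ on all twelve instances. This multiplies the residual by $1+2\eta/(6+\lambda)$. $\square$

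**Proof of part (b).** With routing, a leaf updates exactly the instances counted in its totals $G,H$. Its weight $w=-G/(H+\lambda)$ changes the loss by
$$\eta Gw+\tfrac12\eta^2Hw^2\le-\frac{\eta\,G^2}{2(H+\lambda)} .$$
The loss is nonnegative, so the scores of the trees are summable. The squared length of an update is at most its score, so the updates tend to zero.

Order the instances of the building party by a feature with distinct values. Every prefix is either the whole root or one side of a candidate root split. The score of the tree is therefore at least the square of any prefix sum of the $G_{mq}$, divided by $N+\lambda$. Each $G_{mq}$ is a difference of two prefix sums. Thus the $G_{mq}$ tend to zero along the turns of $P_m$.

Since the turns are cyclic and the updates vanish, all $G_{mq}$ tend to zero along the whole sequence. The projection of the residual onto $V$ then tends to zero, while the model stays in $V$. This proves the claim. $\square$

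## Appendix C: Proof of Theorem 3

We identify functions with their vectors of values at the instances, and write $|\cdot|$ for the Euclidean norm. Let $H_C$ be the number of instances in a cell $C$. Let $\Pi_m$ be the orthogonal projection that averages over the cells of $P_m$, and put $K=\operatorname{avg}_m\Pi_m$. As usual in linear boosting (Bühlmann and Yu 2003),
$$F_t=Sy,\qquad S=I-(I-K)^t .$$
For a cell $C$ of an instance $x_q$, let $\rho_C$ be half the distance from $x_q$ to the nearest other instance of its party, capped at $1/2$. The cell lifts to a convex polytope containing $B(x_q,\rho_C)$, and
$$\Pr(\rho_C\le r\mid x_q)\lesssim nr^d.\tag{5}$$

### C.1 The Error at the Training Instances

*Bias.* Let $v=\operatorname{avg}_mv_m$ with $v_m\in V_m$, and put $a^2=\operatorname{avg}_m|v_m-v|^2$. We have $(I-\Pi_m)v_m=0$ and $\operatorname{avg}_m(v-v_m)=0$. Hence, for every $z$,
$$\langle v,(I-K)z\rangle=\operatorname{avg}_m\langle v-v_m,(K-\Pi_m)z\rangle\le a\,\langle z,(K-K^2)z\rangle^{1/2}.$$
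Take $z=(I-K)^{2t-1}v$ and use $k(1-k)^{2t-1}\le1/(2t)$ on $[0,1]$. This gives $|(I-K)^tv|^2\le a^2/(2t)$.

Use the construction of Appendix A with $R=1/\delta_t$, so that $v_m=f\circ\sigma_m+Mw_m$. By Lemma 1 and (3),
$$\mathbb Ea^2/N\le\mathbb E\operatorname{avg}_m\|v_m-f\|_N^2\lesssim\nu^{-2}+R^{d-1}\nu^{-(d+1)}\lesssim t\delta_t^2 .$$
Together with (4), this yields
$$\mathbb E\|(I-K)^tf\|_N^2\lesssim\delta_t^2.\tag{6}$$

*Variance.* Partition $\mathbb T$ into cubes of side $\asymp\delta_t$, and let $\Pi$ be the orthogonal projection that averages over them. Since $S^2\preceq S\preceq I$ and $S\preceq tK$,
$$\operatorname{tr}S^2\le\operatorname{rank}\Pi+t\operatorname{avg}_m\sum_{C\text{ of }P_m}\frac{|(I-\Pi)1_C|^2}{H_C}.$$
The numerator is at most the number of instances of $C$ within one cube diameter of its boundary. Shrinking $C$ toward $x_q$ shows that this layer has a fraction $\lesssim\delta_t/\rho_C$ of the volume of $C$.

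Condition on the data of $P_m$ and on which other instances fall in $C$. Each of these lies in the layer with probability $\lesssim\delta_t/\rho_C$. The instance $x_q$ lies in it only if $\rho_C\lesssim\delta_t$. By (5) and $d\ge2$, we have $\mathbb E\rho_C^{-1}\lesssim\nu$. Therefore
$$\mathbb E\operatorname{tr}S^2\lesssim\delta_t^{-d}+tn\nu\delta_t=2\delta_t^{-d}.$$
The variance term is at most $N^{-1}\mathbb E\operatorname{tr}S^2$. With (6), this proves part (a). $\square$

### C.2 The Test Error

Let $p$ be the common density and put $\delta=N^{-1/(d+2)}$. For the stated $t$, and any fixed power $\Lambda$ of $\log N$,
$$\delta\le\delta_t\lesssim\delta,\qquad t/M\le\delta,\qquad\Lambda/M=o(\delta^2).\tag{7}$$
We set $\delta_0=1$. Since the residual norm never increases, $|F_t(x)|\le t|y|$ for every $x$. We may therefore assume that $N$ is large, and discard events of the features that have probability at most $N^{-10}$.

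**Lemma 6.** *Let $C_m(x)$ be the cell of $P_m$ containing $x$. For a fixed power $\Lambda$ of $\log N$, the following bounds hold for all $C$ and $x$ on an event $\mathcal E$ of probability at least $1-N^{-10}$:*
$$np(C)\le\Lambda,\qquad\frac{p(C)}{H_C}\le\frac\Lambda N,\qquad\sum_m\frac1{H_{C_m(x)}}\le\Lambda,\qquad\sum_m\sum_{C\text{ of }P_m}\frac1{H_C}\le\Lambda n .$$

*Proof.* Put $\Lambda_0=\log^2N$ and take a $1/\nu$-net of $\lesssim n$ points. Each event below fails with superpolynomially small probability by Chernoff's bound.

For every net point $z$, every party has an instance in $B(z,\Lambda_0/\nu)$ and has $\lesssim\Lambda_0^d$ instances in $B_z=B(z,3\Lambda_0/\nu)$. This gives the first bound.

Given the owner's data, $H_C-1$ is binomial with parameters $N-n$ and $p(C)$. If $Np(C)\ge\Lambda_0$, we thus have $H_C\ge Np(C)/4$. Otherwise we use $H_C\ge1$. In both cases $H_C\ge Np(C)/\Lambda_0$, which gives the second bound. It also gives
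$$1/H_C\lesssim\Lambda_0\min\{1,(N\rho_C^d)^{-1}\}.$$

Let $Y_m$ be the largest value of this minimum over the instances of $P_m$ in $B_z$, or $0$ if there are none. The $Y_m$ are independent and lie in $[0,1]$. By (5), $\mathbb EY_m\lesssim\Lambda_0^d\log N/M$. Hence $\sum_mY_m\lesssim\Lambda_0^{d+1}$. The cells of all instances in $B_z$ therefore satisfy $\sum_C1/H_C\lesssim\Lambda_0^{2d+2}$. If $z$ is the net point nearest to $x$, all $\sigma_m(x)$ lie in $B_z$, which gives the third bound. Summing over $z$ gives the fourth. $\square$

We use a stability argument (Bousquet and Elisseeff 2002) for a whole party. Add an independent party $P_0$ with $n$ instances, which serve as test points. Let $J$ be the coordinate projection onto them. On the $N+n$ instances, let $\tilde\Pi_m$ be the cell averages, and put
$$\tilde K=\frac1{M+1}\sum_{m=0}^M\tilde\Pi_m,\qquad K^\circ=\frac1M\sum_{m=1}^M\tilde\Pi_m .$$
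Let $\tilde F_s$ and $F^\circ_s$ be the fits obtained by boosting with these operators. Fix $1\le\tau\le t$.

*Step 1: removing the trees of $P_0$.* By part (a) and the exchangeability of the parties, $\mathbb E|J(\tilde F_\tau-f)|^2\lesssim n\delta_\tau^2$. Put $\tilde r_s=(I-\tilde K)^sy$. Since $\tilde K-K^\circ=(\tilde\Pi_0-\tilde K)/M$,
$$\tilde F_\tau-F_\tau^\circ=\frac1M\sum_{s<\tau}(I-K^\circ)^{\tau-1-s}(\tilde\Pi_0-\tilde K)\tilde r_s .$$
Exchangeability gives
$$\mathbb E|(\tilde\Pi_0-\tilde K)\tilde r_s|^2\le\mathbb E\langle\tilde r_s,\tilde K\tilde r_s\rangle\lesssim n+\frac{N\delta_s^2}{s+1}.$$
Here the noise contributes at most $\operatorname{tr}\tilde K=n$. For the signal at $s\ge1$, we used (6) and $k(1-k)^{2s}\le(1-k)^{2\lceil s/2\rceil}/s$. At $s=0$, we used $|f|\le1$. Minkowski's inequality and (7) now give
$$\mathbb E|\tilde F_\tau-F_\tau^\circ|^2\lesssim\frac{\tau^2n+N+N\tau\delta_\tau^2}{M^2}\lesssim n\delta_\tau^2 .$$
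Consequently,
$$\mathbb E|J(F^\circ_\tau-f)|^2\lesssim n\delta_\tau^2.\tag{8}$$
From now on, give $P_0$ the noiseless labels $f(x_i)$. The fit is linear in the labels, so this can only reduce its conditional variance. Thus (8) still holds.

*Step 2: removing the data of $P_0$.* Evaluate the original model $F_s$ on all $N+n$ instances. Put $e_s=f-F_s$ and $\Gamma_s=F_s^\circ-F_s$. Let $q_{m,s}\in V_m$ be the routed tree of $P_m$ in round $s$. Its value $q_{C,s}$ on $C$ is the mean residual of the original instances in $C$. The residual minus $q_{m,s}$ sums to zero over those instances, so
$$\Gamma_{s+1}=(I-K^\circ)\Gamma_s+\operatorname{avg}_m z_{m,s},\qquad z_{m,s}=\tilde\Pi_mJ(e_s-q_{m,s}).$$
Pair $\Gamma_\tau$ with a unit vector. Since $z_{m,s}$ lies in the range of $\tilde\Pi_m$ and $\sum_sK^\circ(I-K^\circ)^{2s}\preceq I$, the Cauchy–Schwarz inequality gives
$$|\Gamma_\tau|^2\le\sum_{s<\tau}\operatorname{avg}_m|z_{m,s}|^2.\tag{9}$$

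The original model is independent of $P_0$. Taking the expectation $\mathbb E_0$ over $P_0$ only,
$$\mathbb E_0|z_{m,s}|^2\le\sum_{C\text{ of }P_m}\frac{n(1+np(C))}{H_C}\int_C(e_s-q_{C,s})^2\,p .$$
On $\mathcal E$, Lemma 6 therefore gives
$$\operatorname{avg}_m\mathbb E_0|z_{m,s}|^2\lesssim\Lambda^2n\Big(\frac1M\int e_s^2\,p+\frac1N\operatorname{avg}_m\sum_Cq_{C,s}^2\Big).$$

Given the features, $q_{C,s}$ has variance at most $1/H_C$, because $I-K$ is a contraction. Its mean is the average of $(I-K)^sf$ over the instances in $C$. By Jensen's inequality and Lemma 6, on $\mathcal E$,
$$\mathbb E_\epsilon\operatorname{avg}_m\sum_Cq_{C,s}^2\le\frac\Lambda M\big(|(I-K)^sf|^2+n\big).$$

Let $a_s=\mathbb E[1_{\mathcal E}\int e_s^2\,p]$, so that $na_s=\mathbb E[1_{\mathcal E}|Je_s|^2]$. Combining the last two bounds with (6)–(9), we get
$$a_\tau\le C\delta_\tau^2+\frac{C\Lambda^3}M\sum_{s<\tau}(a_s+\delta_s^2)$$
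for a constant $C\ge1$. We have $a_0\le1$ and $\sum_{s<\tau}\delta_s^2\lesssim1+\tau\delta_\tau^2$. By (7), $\Lambda^3(1+\tau\delta_\tau^2)/M=o(\delta_\tau^2)$ uniformly in $\tau\le t$. For large $N$, induction gives $a_\tau\le2C\delta_\tau^2$ for all $\tau\le t$. Since $p\ge1/\kappa$ and $\delta_t\lesssim\delta$, part (b) follows. $\square$
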